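# The Posterior Probability that a Function Observed with Noise is Convex: Consistency at Every Function and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on a finite set or a convex body is observed with Gaussian noise of known or unknown covariance. Jian and Henderson showed that, on a fixed finite design, a conjugate posterior probability of convexity converges to the right answer for prior-almost every function. We construct one sampling rule and one proper prior under which it converges to the right answer for every function, with convexity understood on the whole domain. We find the exact exponential rate, and show that no sampling rule with a fully supported prior improves it at any function. Stopping on the posterior gives a valid test with asymptotically minimal expected sample size. We also settle the boundary case for the conjugate posterior, which almost surely oscillates between 0 and 1.

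## 1. Introduction

This paper asks how reliably, and how quickly, a posterior probability can tell whether a function $g:S\subseteq\mathbb R^d\to\mathbb R$ is convex when $g$ is seen only through a stochastic simulation. Think of $g$ as the expected cost of a service system as a function of its capacities. An analyst who intends to use a convex solver needs convexity on all of $S$. The cost may well be linear on part of $S$, and the analyst must decide where to simulate and when to stop.

Jian and Henderson (2017), extending Jian, Henderson and Hunter (2014), fix finitely many design points and update a conjugate prior. Their Theorem 1 says that the posterior probability $p_n$ of convexity at those points converges almost surely to the indicator of convexity, when the function values are drawn from the prior. It gives no rate and does not cover the boundary of the cone of convex functions. They leave open the boundary behavior, the choice of where to sample, and stopping rules with a guarantee. The boundary is also the main obstacle to going beyond a finite design, because on a convex body every convex function is a uniform limit of nonconvex ones.

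Related work falls into three groups. The first consists of frequentist tests of convexity with a fixed sample size, such as Juditsky and Nemirovski (2002) and Baraud, Huet and Laurent (2005).

The second studies posterior probabilities of inequality hypotheses. Away from the boundary, exponential convergence goes back to Schwartz (1965), and Dudley and Haughton (2002) give sharp approximations for half-spaces. Kaplan and Zhuo (2018) show that such posteriors can reject too often on the boundary. For monotonicity, Chakraborty and Ghosal (2021) handle the boundary by enlarging the hypothesis. Closest to our consistency statement are Scott, Shively and Walker (2015). They prove almost sure Bayes factor consistency for monotonicity on an interval, with a random design and priors that change with $n$. Like them, we use the idea of Johnson and Rossell (2010) that the prior should be small near the null hypothesis.

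The third group concerns sequential design. Our exponent and our plug-in allocation are those of Chernoff (1959). Versions for finitely many arms appear in Garivier and Kaufmann (2016), Juneja and Krishnasamy (2019) and, for posterior convergence, Russo (2020). Ram and Ramdas (2026) and Degenne and Serré (2026) obtain optimal rates in general testing problems using e-variables. Our statistic must instead be the posterior probability under a single prior.

In this paper we obtain the following guarantees from one procedure (Theorem 1). We know of no earlier result that combines them.

- For **every** continuous $g$, $p_n$ converges almost surely to the indicator that $g$ is convex on $S$.
- The error is $\exp\{-nI+o(n)\}$, and the exponent $I$ is optimal at every $g$ (Theorem 2). For single evaluations with known variance $\sigma^2$ on a convex body, $I=\Delta^2/(8\sigma^2)$ in every dimension, where $\Delta$ is the largest gap between $g$ and its convex envelope.
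- Uniformly over convex $g$, the expected error is at most $e^{-h(n)}$, for any prescribed $h(n)=o(n)$. A linear $h$ is impossible.
- Uniformly over convex $g$, the probability that $p_n$ ever falls to $\alpha$ is $O(\alpha\log^3(1/\alpha))$.

Theorem 3 shows that the conjugate posterior fails to converge at every boundary point, so the change of prior is necessary.

Our prior pairs each nonconvex atom with convex mixtures that compete with it. The pairing comes from the reverse information projection of Li (1999) and Grünwald, de Heide and Koolen (2024); see also Lardy, Grünwald and Harremoës (2024) and Larsson, Ramdas and Ruf (2025). That projection need not be a mixture, so we apply their first-order argument at an approximate optimum.

**Notation.** We write $\|z\|_\Sigma^2=z^T\Sigma^{-1}z$, and $|\cdot|$ for the Euclidean or operator norm. A point mass is $\delta_x$, and $\mathbf 1\{B\}$ is the indicator of $B$. Constants $c,C>0$ may change between lines.

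## 2. Problem Statement and Assumptions

Each iteration evaluates $g$ at a *batch* $a=(x_1,\dots,x_r)$ from a set $A\subseteq S^r$. We write $g(a)=(g(x_1),\dots,g(x_r))$ and treat two settings.

- **(F)** $S$ is finite, and each of its points occurs in some batch.
- **(C)** $S$ is compact and convex with nonempty interior, and $A=S^r$.

The *fixed design* of Jian and Henderson is the case of (F) with a single batch listing the points of $S$.

**Definition 1.** Let $\mathbb C$ be the set of continuous functions on $S$ that extend to convex functions on the convex hull of $S$. We call these functions convex.

On a finite set, convexity means that each point has a supporting affine function. Thus $\mathbb C$ is a projection of a polyhedral cone, and so is itself a polyhedral cone. Its interior contains $x\mapsto|x|^2$. In (F) we assume that some function is not convex.

A sampling rule chooses $X_n\in A$ from the past, possibly at random. Given the past and $X_n$, we observe
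$$Y_n\sim N\big(g(X_n),\Gamma(X_n)\big).$$
Here $g$ is continuous, and $\Gamma$ is a continuous map from $A$ to the positive definite matrices, so noise within a batch may be correlated. The map $\Gamma$ is either known or completely unknown.

Let $\Theta$ be the set of possible pairs $\theta=(g,\Gamma)$, which is separable in the uniform metric. Let $\Theta_0$ be the part where $g$ is convex, and let $\Theta_1$ be the rest. Write $\mathrm{Alt}(\theta)$ for the part that does not contain $\theta$. We also write $f\in\Theta_i$ when $f$ is the first component of a member of $\Theta_i$.

Let $\varphi_\theta(\cdot\mid a)$ be the observation density and $L_n(\theta)=\prod_{t\le n}\varphi_\theta(Y_t\mid X_t)$. Under any sampling rule, $L_n(\lambda)/L_n(\theta)$ is the likelihood ratio of the first $n$ iterations. For a prior $\Pi$, set
$$p_n=\frac{\int_{\Theta_0}L_n\,d\Pi}{\int_\Theta L_n\,d\Pi},\qquad \mathcal E_n=\big|p_n-\mathbf 1\{g\in\mathbb C\}\big|. \tag{1}$$
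Thus $\mathcal E_n$ is the posterior mass of $\mathrm{Alt}(\theta)$.

**Definition 2.** Let $K(\theta,\lambda;a)$ be the Kullback–Leibler divergence from $\varphi_\theta(\cdot\mid a)$ to $\varphi_\lambda(\cdot\mid a)$. For Borel probability measures $w$ on $A$, put
$$J(w)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\int K(\theta,\lambda;a)\,w(da),\qquad I(\theta)=\sup_w J(w).$$

Compactness of $A$ gives $I(\theta)<\infty$. Put $q_f(a)=\|g(a)-f(a)\|^2_{\Gamma(a)}$, and let
$$\psi(q)=q/2\quad(\Gamma\text{ known}),\qquad \psi(q)=\tfrac12\log(1+q)\quad(\Gamma\text{ unknown}).$$
For $\lambda=(f,\Gamma')$ we have $K(\theta,\lambda;a)\ge\psi(q_f(a))$. Equality always holds in the known case. In the unknown case it holds for the continuous map $\Gamma'=\Gamma+(g-f)(g-f)^T$. Hence
$$J(w)=\inf_{f\in\mathrm{Alt}(\theta)}\int\psi(q_f)\,dw. \tag{2}$$

## 3. Sequential Algorithm

Let $a_1,a_2,\dots$ cycle through $A$ in (F), and list the batches with rational coordinates in (C). These batches expose every violation of convexity.

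**Lemma 1.** *Let $\theta\in\Theta_1$. There is a functional $\chi(f)=\sum_x\chi_xf(x)$, involving finitely many points of the batches $a_j$, such that $\chi(g)>0\ge\chi(f)$ for all $f\in\mathbb C$. Consequently, for some $k$, $\inf_{f\in\mathbb C}\max_{j\le k}q_f(a_j)>0$.*

*Proof.* In (F), separate $g$ from the closed convex cone $\mathbb C$. In (C), a continuous function that is midpoint convex at rational points is convex. So $\chi(f)=2f((x+y)/2)-f(x)-f(y)$ works for some rational $x,y$. The last claim follows from $\chi(g-f)\ge\chi(g)$. ∎

Fix $h(n)=o(n)$. By enlarging $h$, assume $h(n)\ge n^{5/6}$. Let $\eta(\ell)=\sup_{n\ge\ell}h(n)/n$. Set $k_1=1$, and let $k_{\ell+1}=k_\ell+1$ if $(k_\ell+1)^3\eta(\ell)\le1$ and $k_{\ell+1}=k_\ell$ otherwise. Then $k_\ell\le\ell$, $k_\ell\to\infty$ and $k_{\ell+1}^2\eta(\ell)\to0$. Put $s_\ell=\ell+r$.

**Algorithm 1.** In round $\ell=1,2,\dots$, do the following, updating $p_n$ after each observation.

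1. *Explore.* Take $s_\ell$ observations at each of $a_1,\dots,a_{k_\ell}$. Let $\hat m_j$ and $\hat\Gamma_j$ be their means and maximum likelihood covariances. If $\Gamma$ is known, use $\hat\Gamma_j=\Gamma(a_j)$.
2. *Allocate.* Among nonnegative integer vectors $N=(N_j)_{j\le k_\ell}$ with sum $k_\ell^2s_\ell$, choose the lexicographically first maximizer of
$$\hat G(N)=\max_{i\in\{0,1\}}\ \inf_{f\in\Theta_i}\ \sum_jN_j\,\psi\big(\|\hat m_j-f(a_j)\|^2_{\hat\Gamma_j}\big).$$
3. *Sample.* Take $N_j$ further observations at each $a_j$.

Round $\ell$ has deterministic length $t_\ell=k_\ell(k_\ell+1)s_\ell$. These lengths increase, and $t_{\ell+1}/t_\ell\to1$. Let $\ell(n)$ be the number of rounds completed by iteration $n$. Since $n=O(\ell(n)^2k_{\ell(n)+1}^2)$, we have
$$\sum_{i\le\ell(n)}t_i\sim n,\qquad n=O(\ell(n)^4),\qquad h(n)=o(\ell(n)^2). \tag{3}$$

The sampling rule does not use the prior, so we may build the prior from it.

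## 4. Prior and Posterior Updates

Throughout this section the data come from Algorithm 1. Fix dense sequences $(\lambda_j)$ in $\Theta_0$ and $(\theta_i)$ in $\Theta_1$.

### 4.1. A Prior for Known or Unknown Sampling Variance

**Lemma 2.** *For each $\theta\in\Theta_1$ there are $D\ge1$ and events $B_n$, determined by the first $n$ iterations, such that with $\rho_n=De^{-3h(n)}$,*
$$P_\theta(B_n^c)\le\rho_n,\qquad \sup_{\lambda\in\Theta_0}P_\lambda(B_n)\le\rho_n\qquad(n\ge1).$$

*Proof.* Take $\chi$ from Lemma 1. Assign each of its points $x$ to one coordinate of one batch $a_j$ containing it. In every sufficiently late round $\ell$, Step 1 supplies $s_\ell$ independent copies of $V=\sum_x\chi_xY(x)$, where $Y(x)$ is the observed coordinate. The completed rounds therefore supply a deterministic number $m_n\ge\ell(n)^2/2-C$ of i.i.d. copies.

The variable $V$ is normal with positive variance. Hence $P_\theta(V>0)=1/2+2\kappa$ for some $\kappa>0$, whereas $P_\lambda(V>0)\le1/2$ on $\Theta_0$. Let $B_n$ be the event that more than $(1/2+\kappa)m_n$ copies are positive. Hoeffding's inequality bounds both errors by $e^{-2\kappa^2m_n}$. Now use (3). ∎

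We need the variational principle of Ekeland (1974) in the following form. Let $H$ be upper semicontinuous on a complete metric space, bounded above, and not identically $-\infty$. Then some $v$ satisfies $H(v')\le H(v)+\mathrm{dist}(v,v')$ for all $v'$.

**Lemma 3.** *For each $\theta\in\Theta_1$ and $n\ge1$ there is a probability measure $W$ on $\{\lambda_j\}$ such that $R=L_n(\theta)/\int L_n\,dW$ satisfies, for all $\lambda\in\Theta_0$,*
$$E_\lambda R\le4,\qquad E_\lambda\big[R\,\mathbf 1\{B_n^c\}\big]\le4\rho_n, \tag{4}$$
$$E_\lambda\sqrt R\le4\sqrt D\,e^{-3h(n)/2}. \tag{5}$$

*Proof.* Let $Z=1+\mathbf 1\{B_n^c\}/\rho_n$, which is bounded and has $E_\theta Z\le2$. Let $M_j=L_n(\lambda_j)/L_n(\theta)$. For $v$ in the probability simplex of $\ell^1$, put
$$M_v=\sum_jv_jM_j,\qquad H(v)=E_\theta[Z\log M_v].$$

Since $E_\theta M_v=1$, $H$ is bounded above. It is finite at the vertices, because each $\log M_j$ is integrable. Convergence of $v$ in $\ell^1$ gives convergence of $M_v$ in $L^1(P_\theta)$. Fatou's lemma applied to $Z(M_v-\log M_v)\ge0$ then shows that $H$ is upper semicontinuous.

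Take $v$ from Ekeland's principle, and move a fraction $t$ of the way to the $j$th vertex. This moves $v$ by at most $2t$, so
$$E_\theta\big[Z\,t^{-1}\log(1-t+tM_j/M_v)\big]\le2.$$
For $t\le1/2$ the integrand is at least $-2Z$. Letting $t\downarrow0$, Fatou's lemma gives
$$E_\theta[ZM_j/M_v]\le2+E_\theta Z\le4.$$

Let $W=\sum_jv_j\delta_{\lambda_j}$, so that $R=1/M_v$. Any $\lambda\in\Theta_0$ is a limit of points $\lambda_j$, along which the likelihoods converge pointwise. Fatou's lemma once more gives $E_\lambda[ZR]\le4$, which implies (4). For (5), split according to $B_n$ and apply the Cauchy–Schwarz inequality to each part. ∎

Let $D_i$, $W_{i,n}$ and $R_{i,n}$ be these objects for $\theta_i$. Set $u_n=n^{-3/2}/\zeta(3/2)$, so that $\sum_nu_n=1$. For $\gamma\in(0,1]$, let $b_i=(\gamma u_i/D_i)^2$. Our prior is
$$\Pi\ \propto\ \sum_ju_j\delta_{\lambda_j}+\sum_{i,n}u_iu_nW_{i,n}+\sum_iu_i^2b_i\delta_{\theta_i}. \tag{6}$$
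It is proper and is fixed before any sampling. Comparing each $\theta_i$ with its own mixture bounds the posterior odds:
$$O_n:=\frac{1-p_n}{p_n}\le\sum_iu_i\,\frac{b_iR_{i,n}}{u_n}. \tag{7}$$

### 4.2. An Explicit Prior under Known Sampling Variance

Lemma 3 only asserts existence. When $\Gamma$ is known, convex least squares fits already give (5).

Let $\mathcal N_n$ consist of the integer vectors $(N_j)_{j\le k_{\ell(n)+1}}$ that sum to $n$ and dominate the Step 1 counts of the completed rounds. For $\theta\in\Theta_1$ and $N\in\mathcal N_n$, let $f_N\in\mathbb C$ minimize $\sum_jN_jq_f(a_j)$, and call the minimum $Q_N$. This is a finite quadratic program, and $f_N$ can be taken to be a maximum of finitely many affine functions.

**Proposition 1.** *If $\Gamma$ is known and $W$ is the average of the point masses at $(f_N,\Gamma)$, $N\in\mathcal N_n$, then (5) holds for all $n$ with some $D\ge1$.*

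*Proof.* Read the observations with index $j$ from one i.i.d. sequence, independently across $j$. For fixed $N$, let $\xi_N$ be the log-likelihood ratio of $g$ to $f_N$ on the first $N_j$ terms of each sequence.

Under a convex truth $f$, $\xi_N$ is normal with variance $Q_N$ and mean
$$-\tfrac12Q_N+\sum_jN_j\,(g-f_N)(a_j)^T\,\Gamma(a_j)^{-1}(f-f_N)(a_j).$$
The sum is nonpositive because $f_N$ is a projection onto a convex set. So $Ee^{\xi_N/2}\le e^{-Q_N/8}$.

The realized counts lie in $\mathcal N_n$, whence $\sqrt R\le|\mathcal N_n|^{1/2}\sum_Ne^{\xi_N/2}$. Lemma 1 gives $Q_N\ge c\,\ell(n)^2-C$. Also $\log|\mathcal N_n|\le(\ell(n)+1)\log(n+1)=o(\ell(n)^2)$. The claim follows from (3). ∎

## 5. Convexity and the Exponent

We first evaluate $I(\theta)$, and then show that the batches $a_j$ suffice to approach it. In (C), fix a rational interior point $x_0$. For $0<t<1$, let $\Phi_t(x)=x_0+t(x-x_0)$, acting on batches coordinatewise. This map sends $S$ into its interior.

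**Proposition 2.**

1. *If $g$ is not convex, then $I(\theta)>0$.*
2. *In (C), $I(\theta)=0$ for every convex $g$.*
3. *For the fixed design, $I(\theta)=\psi(\mathrm{dist}(g,\partial\mathbb C)^2)$, with distance measured in $\|\cdot\|_\Gamma$.*
4. *In (C), with $r=1$ and known constant variance $\sigma^2$, we have $I(\theta)=\Delta^2/(8\sigma^2)$. Here $\Delta=\sup_S(g-\check g)$, and $\check g$ is the greatest convex minorant of $g$.*

*Proof.* Part 1 follows from Lemma 1, and part 3 from (2). For part 2, a sufficiently narrow bump of any given positive height at $x_0$ makes $g$ nonconvex.

For part 4, let $x=\sum_i\beta_ix_i$ be a convex combination, and let $w=\frac12\delta_x+\frac12\sum_i\beta_i\delta_{x_i}$. Every convex $f$ satisfies
$$g(x)-\sum_i\beta_ig(x_i)\le2\int|g-f|\,dw\le2\Big(\int(g-f)^2dw\Big)^{1/2}.$$
The supremum of the left side is $\Delta$, so $I(\theta)\ge\Delta^2/(8\sigma^2)$.

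Conversely, $\check g+\Delta/2$ is within $\Delta/2$ of $g$. The function $\check g\circ\Phi_t+\Delta/2$ is convex and continuous, and is within $\Delta/2+o(1)$ of $g$ as $t\uparrow1$. This gives the matching upper bound when $\Delta>0$. Part 2 covers $\Delta=0$. ∎

**Lemma 4.** *Given $\theta$ and $\varepsilon\in(0,1)$, there is $\delta>0$ with the following property. For every $a\in A$, vectors $m,v,v'$ and covariance matrix $\Sigma$ with*
$$|m-g(a)|+|\Sigma-\Gamma(a)|+|v-v'|\le\delta,$$
*each of $\psi(\|g(a)-v\|^2_{\Gamma(a)})$ and $\psi(\|m-v'\|_\Sigma^2)$ is at least $1-\varepsilon$ times the other, minus $\varepsilon$.*

*Proof.* The eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$. We also have $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$ for $t>0$. So, for small $\delta$, each quadratic form is at most $1+\varepsilon$ times the other, plus $\varepsilon$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'\le1/2$. Hence $\psi((1+\varepsilon)q+\varepsilon)\le(1+\varepsilon)\psi(q)+\varepsilon$. Rearranging gives the claim. ∎

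Convex functions are not equicontinuous, so a design cannot simply be rounded. The next proof spends a small share of the design on controlling their slopes.

**Lemma 5.** *$I(\theta)$ is the supremum of $J(w)$ over measures $w$ supported on finitely many $a_j$.*

*Proof.* Only (C) with $g$ nonconvex needs an argument. Fix a Borel measure $w$ and $\varepsilon\in(0,1)$, and take $\delta$ from Lemma 4. Choose $\Phi=\Phi_t$ so that
$$|g(\Phi a)-g(a)|+|\Gamma(\Phi a)-\Gamma(a)|\le\delta/2\qquad(a\in A).$$
Choose a finite set $F\ni x_0$ of rational points of $S$ whose convex hull contains $\Phi(S)$ in its interior. Let $w_0$ be uniform on the batches $(x,\dots,x)$ with $x\in F$. Define
$$\mathcal F=\Big\{f\in\mathbb C:\ \varepsilon\int\psi(q_f)\,dw_0\le I(\theta)\Big\}.$$

Since $\psi$ is unbounded, $\mathcal F$ is uniformly bounded on $F$. Convexity gives a uniform upper bound on the hull of $F$. Together with the lower bound at the interior point $x_0$, this gives a uniform lower bound on the hull. Hence $\mathcal F$ is equi-Lipschitz on $\Phi(S)$ (Rockafellar 1970, Theorem 10.6).

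We can therefore choose a measurable map $\pi$ from $A$ to a finite set of rational batches in $\Phi(S)^r$, with $\pi a$ so close to $\Phi a$ that
$$|g(\pi a)-g(a)|+|\Gamma(\pi a)-\Gamma(a)|+|f(\pi a)-f(\Phi a)|\le\delta$$
for all $a\in A$ and $f\in\mathcal F$. Put $w'=(1-\varepsilon)\,w\circ\pi^{-1}+\varepsilon w_0$.

If $f\in\mathbb C\setminus\mathcal F$, then $\int\psi(q_f)\,dw'>I(\theta)\ge J(w)$. If $f\in\mathcal F$, then Lemma 4 gives
$$\psi(q_f(\pi a))\ge(1-\varepsilon)\psi(q_{f\circ\Phi}(a))-\varepsilon,$$
and $f\circ\Phi\in\mathbb C$. Thus $J(w')\ge(1-\varepsilon)^2J(w)-\varepsilon$. ∎

## 6. Asymptotic Validity and Optimality of the Main Algorithm

The main result holds at each fixed parameter, with no exceptional set.

**Theorem 1.** *Fix $h(n)=o(n)$ and $\varepsilon_0\in(0,1)$. Run Algorithm 1 with the prior (6), where $\gamma$ is a sufficiently small absolute multiple of $\varepsilon_0$. In either setting, with $\Gamma$ known or unknown, every $\theta=(g,\Gamma)\in\Theta$ satisfies the following.*

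*(a) $p_n\to\mathbf 1\{g\in\mathbb C\}$ almost surely.*

*(b) $-n^{-1}\log\mathcal E_n\to I(\theta)$ almost surely.*

*(c) If $g$ is convex, then $E_\theta(1-p_n)\le\varepsilon_0e^{-h(n)}$ for all $n\ge1$.*

*(d) If $g$ is convex, then for all $\alpha\in(0,1/2]$,*
$$P_\theta(p_n\le\alpha\text{ for some }n\ge1)\le\varepsilon_0\,\alpha\log^3(1/\alpha).$$

*For known $\Gamma$, parts (a)–(c) also hold when (6) is built from the explicit mixtures of Proposition 1.*

*Proof.* **Part (c).** We have $1-p_n\le\sqrt{O_n}$. By (5) and (7),
$$E_\theta(1-p_n)\le\sum_i\sqrt{b_i/u_n}\;4\sqrt{D_i}\,e^{-3h(n)/2}\le4\gamma u_n^{-1/2}e^{-3h(n)/2}\le C\gamma e^{-h(n)}.$$
The constant is absolute because $h(n)\ge n^{5/6}$.

**Part (d).** Fix $i$ and $s\ge e$. For $n\le(\log s)^{6/5}$, (4) gives
$$P_\theta(R_{i,n}\ge su_n)\le\frac4{su_n}.$$
For larger $n$ we have $e^{-h(n)}\le1/s$. Splitting according to the event $B_n$ for $\theta_i$ then gives
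$$P_\theta(R_{i,n}\ge su_n)\le D_ie^{-3h(n)}\Big(1+\frac4{su_n}\Big)\le\frac{5D_ie^{-2h(n)}}{su_n}.$$
Summing over both ranges, with an absolute constant $C$,
$$P_\theta(R_{i,n}\ge su_n\text{ for some }n)\le CD_i\,s^{-1}\log^3s. \tag{8}$$

If $p_n\le\alpha$, then $O_n\ge1/(2\alpha)$. By (7), some $i$ then has $R_{i,n}\ge su_n$ with $s=1/(2\alpha b_i)$. Since $b_i<1/e$, we have $s\ge e$ and $\log s\le3\log(1/\alpha)\log(1/b_i)$. Using (8) and $b\log^3(1/b)\le C\sqrt b$, the probability in (d) is at most
$$C\alpha\log^3(1/\alpha)\sum_iD_i\sqrt{b_i}=C\gamma\,\alpha\log^3(1/\alpha).$$

**Part (b).** Write $I=I(\theta)$. Theorem 2(a) below, whose proof is independent of this one, bounds the upper limit by $I$. By the Borel–Cantelli lemma, it remains to show that
$$\sum_nP_\theta\big(\mathcal E_n>e^{-nI'}\big)<\infty\qquad\text{for all }I'<I. \tag{9}$$
This is trivial if $I=0$. Otherwise, fix $\varepsilon>0$ so small that
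$$I_\varepsilon:=(1-\varepsilon)^4(I-\varepsilon)-4\varepsilon>0.$$

*Step 1: accurate rounds.* Read the observations with index $j$ in round $i$ from their own i.i.d. sequence. Let $\bar m$ and $\bar\Gamma$ be the mean and maximum likelihood covariance of its first $s$ terms, with $\bar\Gamma=\Gamma(a_j)$ in the known case. Call round $i$ *accurate* if
$$|\bar m-g(a_j)|+|\bar\Gamma-\Gamma(a_j)|\le\delta\qquad\text{for all }j\le k_i,\ s\ge s_i.$$
Choose $\delta$ so that Lemma 4 applies, and so that this inequality makes the divergence from $N(\bar m,\bar\Gamma)$ to $N(g(a_j),\Gamma(a_j))$ at most $\varepsilon$. Gaussian and chi-square tail bounds, summed over $j$ and $s$, show that round $i$ is inaccurate with probability at most $Cie^{-ci}$.

*Step 2: the allocation.* Define $G$ as $\hat G$ with the true means and covariances. The class containing $\theta$ contributes zero, so
$$G(N)=\inf_{f\in\mathrm{Alt}(\theta)}\sum_jN_j\psi(q_f(a_j)).$$
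Lemma 5 gives finitely many weights $w_j$ with $J(w)\ge I-\varepsilon$. Since $k_i^2s_i/t_i\to1$, every sufficiently late round has a feasible $N^*$ with $N_j^*\ge(1-\varepsilon)w_jt_i$ for all $j$.

Suppose that such a round is accurate, and let $N$ be the chosen allocation. Then $\hat G(N)\ge\hat G(N^*)$, and two uses of Lemma 4 give
$$G(N)\ge(1-\varepsilon)^2G(N^*)-2\varepsilon t_i\ge\big[(1-\varepsilon)^3(I-\varepsilon)-2\varepsilon\big]t_i.$$

*Step 3: the evidence in one round.* On $s$ observations, the log-likelihood of a normal law in the model is below the maximum by $s$ times the divergence from $N(\bar m,\bar\Gamma)$ to that law. In an accurate round, this deficit is at most $s\varepsilon$ for $\theta$. For $\lambda=(f,\Gamma')$ it is at least
$$s\,\psi\big(\|\bar m-f(a_j)\|^2_{\bar\Gamma}\big)\ge s\big[(1-\varepsilon)\psi(q_f(a_j))-\varepsilon\big].$$
Take $s=s_i+N_j$ and sum over $j$. The round's log-likelihood ratio of $\theta$ to $\lambda$ is then at least
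$$(1-\varepsilon)G(N)-2\varepsilon t_i\ge I_\varepsilon t_i,$$
simultaneously for all $\lambda\in\mathrm{Alt}(\theta)$.

*Step 4: the posterior.* Let $\mathcal T_n$ be the deterministic set of iterations in rounds $\sqrt{\ell(n)}<i\le\ell(n)$. By (3) and the monotonicity of $t_i$, $|\mathcal T_n|\sim n$. By (3) and Step 1, the probability that one of these rounds is inaccurate is summable in $n$. When all are accurate and $n$ is large,
$$\int_{\mathrm{Alt}(\theta)}\frac{L_n(\lambda)}{L_n(\theta)}\,\Pi(d\lambda)\le e^{-I_\varepsilon|\mathcal T_n|}U_n,$$
where
$$U_n=\int\prod_{t\le n,\ t\notin\mathcal T_n}\frac{\varphi_\lambda(Y_t\mid X_t)}{\varphi_\theta(Y_t\mid X_t)}\,\Pi(d\lambda).$$
Each factor has conditional mean one, so $P_\theta(U_n>e^{\varepsilon n})\le e^{-\varepsilon n}$.

Choose an atom $\theta'$ of $\Pi$ so close to $\theta$ that $\int\varphi_\theta(y\mid a)^2/\varphi_{\theta'}(y\mid a)\,dy\le e^\varepsilon$ for all $a$. Then $E_\theta[L_n(\theta)/L_n(\theta')]\le e^{\varepsilon n}$. This ratio therefore exceeds $e^{2\varepsilon n}$ with probability at most $e^{-\varepsilon n}$.

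Outside events with summable probabilities, we conclude that
$$\mathcal E_n\le\Pi(\{\theta'\})^{-1}\exp\{3\varepsilon n-I_\varepsilon|\mathcal T_n|\}.$$
Since $I_\varepsilon-3\varepsilon\to I$ as $\varepsilon\downarrow0$, this proves (9).

**Part (a).** For convex $g$, part (c) gives $\sum_n\mathcal E_n<\infty$ almost surely. For nonconvex $g$, the same follows from (b) and Proposition 2.

Parts (a)–(c) used only (5) and the density of the atoms in each $\Theta_i$, so they also hold for the explicit prior. ∎

The small constant $\varepsilon_0$ comes from a prior that favors convexity. Any prior probability of convexity in $(0,1)$ can be imposed by rescaling the last sum in (6). This multiplies $O_n$ by a constant, and changes only the constants in (c) and (d).

We next show that the exponent cannot be improved. Part (b) below is the usual change-of-measure bound.

**Theorem 2.** *Consider any sampling rule and any $\theta\in\Theta$.*

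*(a) If the prior charges every nonempty relatively open subset of $\mathrm{Alt}(\theta)$, then $\limsup_n(-n^{-1}\log\mathcal E_n)\le I(\theta)$ almost surely.*

*(b) Let $\theta\in\Theta_1$, and let $\tau\ge1$ be a stopping time with $P_\lambda(\tau<\infty)\le\alpha$ for all $\lambda\in\Theta_0$. Then $E_\theta\tau\ge\log(1/\alpha)/I(\theta)$.*

*Proof.* (a) Fix $\varepsilon>0$. The weakly open sets
$$\Big\{w:\int K(\theta,\lambda;a)\,w(da)<I(\theta)+\varepsilon\Big\},\qquad\lambda\in\mathrm{Alt}(\theta),$$
cover the compact space of probability measures on $A$. Take a finite subcover, indexed by $\lambda^1,\dots,\lambda^m$.

Choose a neighborhood $V_i$ of $\lambda^i$ in $\mathrm{Alt}(\theta)$ on which $K(\theta,\lambda;a)\le K(\theta,\lambda^i;a)+\varepsilon$ for all $a$. Take it small enough that means, covariances and inverse covariances are bounded on it.

Let $\xi_{i,t}$ be the average of $\log[\varphi_\theta(Y_t\mid X_t)/\varphi_\lambda(Y_t\mid X_t)]$ over $\lambda\sim\Pi(\cdot\mid V_i)$. Its conditional variance is bounded. Jensen's inequality and the martingale strong law give, almost surely,
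$$\log\int_{V_i}\frac{L_n(\lambda)}{L_n(\theta)}\,\Pi(d\lambda)\ge\log\Pi(V_i)-\sum_{t\le n}\xi_{i,t}\ge-\sum_{t\le n}K(\theta,\lambda^i;X_t)-\varepsilon n-o(n).$$
The empirical measure of $X_1,\dots,X_n$ lies in one of the covering sets. For that $i$, the right side is at least $-n(I(\theta)+2\varepsilon)-o(n)$.

Finally, $\int L_n\,d\Pi/L_n(\theta)$ is a nonnegative martingale, so it is almost surely bounded. Let $\varepsilon\downarrow0$.

(b) Assume $E_\theta\tau<\infty$, and let $w=E_\theta[\sum_{t\le\tau}\delta_{X_t}]/E_\theta\tau$. For $\lambda\in\Theta_0$, optional stopping and Jensen's inequality give
$$E_\theta\tau\int K(\theta,\lambda;a)\,w(da)=E_\theta\log\frac{L_\tau(\theta)}{L_\tau(\lambda)}\ge-\log P_\lambda(\tau<\infty)\ge\log(1/\alpha).$$
Take the infimum over $\lambda$. ∎

On the boundary of $\mathbb C$ we have $I(\theta)=0$. Hence no prior with full support in $\Theta_1$ can satisfy Theorem 1(c) with a linear $h$, whatever the sampling rule.

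**Corollary 1.** *In Theorem 1, take the prior of Section 4.1 with $\varepsilon_0\le1/10$. For $\alpha\le1/e$, declare $g$ nonconvex at the first time $\tau_\alpha$ at which $p_n\le\alpha/\log^3(1/\alpha)$. A convex function is ever declared nonconvex with probability at most $\alpha$. For every nonconvex function,*
$$\lim_{\alpha\downarrow0}\frac{E_\theta\tau_\alpha}{\log(1/\alpha)}=\frac1{I(\theta)},$$
*and no valid sequential test has a smaller limit. In the setting of Proposition 2(4), the limit is $8\sigma^2/\Delta^2$.*

*Proof.* Let $x=\log(1/\alpha)\ge1$. Since $(x+3\log x)^3\le(1+3/e)^3x^3\le10x^3$, the level follows from Theorem 1(d). For $0<I'<I(\theta)$,
$$E_\theta\tau_\alpha\le1+\frac{x+3\log x}{I'}+\sum_nP_\theta(p_n>e^{-nI'}).$$
The sum is finite by (9) and does not depend on $\alpha$. Theorem 2(b) supplies the lower bound. ∎

Jian and Henderson's Monte Carlo estimator converges in probability when the number of posterior draws tends to infinity. Here one draw per iteration is enough for almost sure convergence.

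**Corollary 2.** *In Theorem 1, let $\hat p_n$ be the fraction of convex functions among $m(n)\ge1$ draws from the $n$th posterior. Then $\hat p_n\to\mathbf 1\{g\in\mathbb C\}$ almost surely, for every $\theta$.*

*Proof.* Given all the observations, $\sum_n|\hat p_n-\mathbf 1\{g\in\mathbb C\}|$ has expectation $\sum_n\mathcal E_n<\infty$. ∎

## 7. The Conjugate Posterior

We now return to the fixed design and to Jian and Henderson's own posterior probability, denoted $\tilde p_n$. In this section the errors $Y_n-g$ need only be i.i.d. with mean zero and covariance $\Gamma$.

Their posterior is the law of $\mu_n+\Lambda_n^{1/2}Z_n$. The vector $Z_n$ is standard normal if $\Gamma$ is known. Otherwise it is standard multivariate $t$ with $\nu_n=n+O(1)$ degrees of freedom. Their updating formulas and the strong law give, almost surely,
$$\mu_n=\bar Y_n+O(1/n),\qquad n\Lambda_n\to\Gamma. \tag{10}$$

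Distances below are in $\|\cdot\|_\Gamma$. For $g\in\partial\mathbb C$, let $\mathbb T$ be the tangent cone of $\mathbb C$ at $g$, and put
$$\omega=\max_{\|z\|_\Gamma\le1}\mathrm{dist}(z,\mathbb T^c)\in(0,1].$$

**Theorem 3.** *For each $g\in\mathbb R^r$, the following hold almost surely.*

*(a) If $g\notin\partial\mathbb C$, then $-n^{-1}\log|\tilde p_n-\mathbf 1\{g\in\mathbb C\}|\to\psi(\mathrm{dist}(g,\partial\mathbb C)^2)$.*

*(b) If $g\in\partial\mathbb C$, then the set of limit points of*
$$\frac1{\log\log n}\log\frac{\tilde p_n}{1-\tilde p_n}$$
*is $[-1,\omega^2]$. In particular, $\liminf\tilde p_n=0$ and $\limsup\tilde p_n=1$.*

*Proof.* Let $G$ be $\mathbb C$ or its complement. Let $P_n(G)$ be its posterior probability, and let $d_n=\inf_{y\in G}\|y-\mu_n\|_{\Lambda_n}$. Write $\phi_n(t)$ for the density of $Z_n$ at radius $t$. In both cases, uniformly in $t\ge0$,
$$-\log\phi_n(t)=(1+o(1))\,n\psi(t^2/n)+O(1).$$

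For $\varepsilon\in(0,1)$,
$$P_n(G)\le P(|Z_n|\ge d_n)\le\phi_n(d_n)^{1-\varepsilon}\int\phi_n(|z|)^\varepsilon\,dz.$$
The integral is bounded for large $n$. In the $t$ case, this is because $(1+|z|^2/\nu)^{-\varepsilon\nu/2}$ decreases in $\nu$ and is integrable once $\varepsilon\nu>r$.

For a lower bound, fix an open ball $B\subset\mathbb C$, and let $y$ be a point of the closure of $G$ attaining $d_n$. If $G=\mathbb C$, then $y+n^{-1/2}B\subset G$. If $G=\mathbb C^c$, then $y-n^{-1/2}B\subset G$, since otherwise $y$ would be interior to $\mathbb C$. By (10), $P_n(G)\ge c\,\phi_n(d_n+C)$.

Also $d_n^2/n=(1+o(1))\,\mathrm{dist}(\mu_n,G)^2$. So, for every $\varepsilon>0$,
$$\big|\log P_n(G)+n\psi(\mathrm{dist}(\mu_n,G)^2)\big|\le\varepsilon n\psi(\mathrm{dist}(\mu_n,G)^2)+O(1). \tag{11}$$
Part (a) follows because $\mu_n\to g$.

For (b), let $z_n=(\mu_n-g)\sqrt{n/(2\log\log n)}$. We use the law of the iterated logarithm for i.i.d. vectors with finite covariance (Strassen 1964, Finkelstein 1971). It says that $(z_n)$ is almost surely bounded, with limit set $\{z:\|z\|_\Gamma\le1\}$.

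Since $\mathbb C$ is polyhedral, it agrees with $g+\mathbb T$ near $g$. As $\psi(q)\sim q/2$ at zero, (11) gives
$$\frac1{\log\log n}\log\frac{\tilde p_n}{1-\tilde p_n}=\mathrm{dist}(z_n,\mathbb T^c)^2-\mathrm{dist}(z_n,\mathbb T)^2+o(1).$$
The function of $z_n$ on the right is continuous. On the unit ball its maximum is $\omega^2$, and its minimum is $-1$, attained at a unit outer normal of $\mathbb T$. The image of the ball is therefore $[-1,\omega^2]$. ∎

By Proposition 2(3), the prior (6) matches the conjugate exponent wherever the conjugate posterior converges.

As an example, take a linear function at $r\ge3$ equally spaced points on a line, with $\Gamma$ a multiple of the identity. Then $\omega$ is the maximum of $\min_i(z_{i-1}-2z_i+z_{i+1})/(\sqrt6\,|z|)$. Consider
$$z_i^*=\Big(i-\frac{r+1}2\Big)^2-\frac{r^2-1}{12}.$$
This vector is orthogonal to affine vectors and has sign pattern $+,-,+$, so its inner product with every convex vector is nonnegative. It therefore has the least norm among vectors whose second differences are all at least 2. From $|z^*|^2=r(r^2-1)(r^2-4)/180$ we get
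$$\omega^2=\binom{r+2}{5}^{-1}.$$
With six points, the largest excursions of the odds are only $(\log n)^{1/56+o(1)}$. This is consistent with the small values that Jian and Henderson observed for a linear function, even though $\limsup\tilde p_n=1$.

## 8. Conclusion

A single prior and sampling rule make the posterior probability of convexity consistent at every continuous function, on the whole domain, with the optimal exponent. The same posterior gives a stopping rule with frequentist error control and first-order optimal cost. The conjugate posterior attains the exponent on a fixed design, but fails to converge at every boundary point.

These results concern sample size, and we make no claim about running time. For unknown covariance, and for Theorem 1(d), the mixtures in the prior come from an existence argument. Finding a tractable prior with the same properties remains open, as does the question of whether the logarithmic factor in Theorem 1(d) can be removed.
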